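# THE SUBGRADIENT EXTRAGRADIENT-TYPE ALGORITHM WITHOUT COCOERCIVITY: SHARP THRESHOLDS FOR THE DIMENSION AND THE RELAXATION PARAMETER

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zhang and Chen proved that a subgradient extragradient-type algorithm for $0\in A(x)+f(x)$ converges weakly when $A$ is maximally monotone, $f$ is cocoercive, and the two operators have a common zero. We keep the common zero and determine when it suffices for $f$ to be monotone and $L$-Lipschitz continuous. Let $\gamma\in(0,2)$ be the relaxation parameter, fix $\nu\in(0,1)$, and allow all stepsize sequences in $(0,\nu/L]$ that are bounded away from zero. Convergence is then guaranteed if and only if the dimension is at most two, or the dimension is three and $|\gamma-1|\le 1-\nu^2/4$. For one problem in $\mathbb R^4$ (in $\mathbb R^6$ if $\gamma=1$), the iterates accumulate on a whole circle of solutions, for all these stepsizes and an open set of starting points. The Mann-type variant can miss the minimum-norm solution already in the plane.

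**Keywords.** Subgradient extragradient-type algorithm; Monotone variational inclusion problem; Cocoercivity; Common zero; Counterexample.

## 1. INTRODUCTION

Let $A:H\to2^H$ be a maximally monotone operator on a real Hilbert space $H$, and let $f:H\to H$ be monotone and $L$-Lipschitz continuous. We study the problem of finding $x^*\in H$ with

$$0\in A(x^*)+f(x^*).\tag{1.1}$$

Its solution set $\Gamma$ contains the set of common zeros $Z=A^{-1}(0)\cap f^{-1}(0)$.

When $A$ is the normal cone operator $N_C$ of a closed convex set $C$, problem (1.1) is a variational inequality. The extragradient method of Korpelevich [7] solves it with two projections onto $C$ per iteration. Censor, Gibali and Reich [4] showed that a half-space can take the place of $C$ in the second projection, and Dong, Jiang and Gibali [5] combined this with a projection-contraction stepsize. Zhang and Chen [11, Algorithm 2] extended the resulting method to (1.1) by means of the resolvent $J_\lambda^A=(I+\lambda A)^{-1}$.

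---
**Algorithm 1** The Zhang–Chen subgradient extragradient-type algorithm

**Initialization:** Choose $\gamma\in(0,2)$ and $x_0\in H$.

**Step 1.** Set $y_k=J^A_{\lambda_k}(x_k-\lambda_kf(x_k))$. Stop if $y_k=x_k$, in which case $x_k\in\Gamma$.

**Step 2.** Set $x_{k+1}=P_{T_k}(x_k-\gamma\eta_k\lambda_kf(y_k))$, where

$$T_k=\{w\in H:\langle x_k-\lambda_kf(x_k)-y_k,\,w-y_k\rangle\le0\},$$

$$d_k=x_k-y_k-\lambda_k(f(x_k)-f(y_k)),\qquad \eta_k=\frac{\langle x_k-y_k,d_k\rangle}{\|d_k\|^2}.$$

**Step 3.** Increase $k$ by one and return to Step 1.

---

They proved weak convergence when $Z\ne\emptyset$ and $f$ is cocoercive [11, Theorem 3.1]. They also studied the Mann-type variant

$$x_{k+1}=(1-\alpha_k-\beta_k)x_k+\beta_k\tilde x_k,\qquad \tilde x_k=P_{T_k}(x_k-\gamma\eta_k\lambda_kf(y_k)).\tag{1.2}$$

Under the same hypotheses and for suitable $\alpha_k,\beta_k$, it converges strongly to the minimum-norm solution [11, Theorem 3.2].

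The main purpose of an extragradient step is to avoid cocoercivity. The methods of [4, 5, 7] do not need it for variational inequalities, and those of Tseng [9] and Zhang and Wang [12] do not need it for (1.1). In [11] it serves only to show that $\Gamma=Z$. Without it, the iterates of Algorithm 1 are still Fejér monotone with respect to $Z$, the steps are square summable, and all weak cluster points are solutions. This suggests two questions. Does Algorithm 1 still converge? Does (1.2) still select the minimum-norm solution?

We answer both. Suppose that $Z\neq\emptyset$ and $0<\inf\lambda_k\le\sup\lambda_k\le\nu/L$, where $\nu\in(0,1)$. Algorithm 1 converges weakly for all such problems, stepsizes and starting points exactly when

$$\dim H\le2,\qquad\text{or}\qquad \dim H=3\ \text{ and }\ |\gamma-1|\le1-\frac{\nu^2}{4}.\tag{1.3}$$

From dimension four on (six on, if $\gamma=1$), no rule for choosing stepsizes in this range restores convergence. The answer to the second question is negative already in $\mathbb R^2$.

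Our examples use skew parts of $A$ and $f$ that cancel, as do the opposite rotators in [2, Example 2.5]. Upadhyaya, Latafat and Giselsson [10, Example B.2] used skew operators to make the extragradient method with two resolvents diverge. For Algorithm 1, Fejér monotonicity keeps the iterates bounded, and the failure is instead an endless drift along the solution set. Bounded nonconvergent iterates for other methods, such as mirror descent, were constructed by different means in [3].

Section 2 gathers the auxiliary results. Section 3 states the main theorem and proves convergence under (1.3). Section 4 contains the counterexamples.

## 2. PRELIMINARIES

We write $x^{(l)}$ for the $l$-th coordinate of $x$, and $a\asymp b$ if $a=O(b)$ and $b=O(a)$. A linear operator $S$ is *skew* if $\langle Sx,x\rangle=0$ for all $x$. The operator $f$ is *cocoercive* if $\langle f(x)-f(y),x-y\rangle\ge\beta\|f(x)-f(y)\|^2$ for some $\beta>0$ and all $x,y$.

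**Lemma 2.1.** [1] *A continuous monotone map $H\to H$ is maximally monotone, and so is its sum with any maximally monotone operator. A maximally monotone operator has a closed convex zero set, and its graph is sequentially closed in the weak-strong topology.*

**Lemma 2.2.** [8] *If $\{x_k\}\subset\mathbb R^m$ is bounded and $x_{k+1}-x_k\to0$, then its set of cluster points is compact and connected.*

**Lemma 2.3.** *If $\dim H<\infty$ and $0\in Z$, then $f$ agrees on $\Gamma$ with a skew operator $S:H\to H$.*

*Proof.* For $u,u'\in\Gamma$, the monotonicity of $A$ and $f$ gives $\langle f(u)-f(u'),u-u'\rangle=0$. The set $\{(u,f(u)):u\in\Gamma\}$ is convex; see [6] or [2, Corollary 3.7]. Since it contains $(0,0)$, the map $f|_\Gamma$ extends to a linear map $S_0$ on $V=\operatorname{span}\Gamma=\mathbb R_+(\Gamma-\Gamma)$, and $\langle S_0v,v\rangle=0$ on $V$. Let $S_1,S_2$ be the components of $S_0$ in $V,V^\perp$. On $V\oplus V^\perp$, take

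$$S=\begin{pmatrix}S_1&-S_2^*\\ S_2&0\end{pmatrix}.\qquad\square$$

The next lemma is responsible for the constant in (1.3).

**Lemma 2.4.** *Let $\sigma=(\sigma_1,\sigma_2,\sigma_3)$ with $\sigma_3\ne0$, and let $G:\mathbb R^3\to e_2^\perp$ be monotone with $G(0)=0$. Suppose that $F(q)=\sigma\times q+G(q)$ is $\nu$-Lipschitz continuous, where $\nu<1$. If $r=(r_1,r_2,r_3)$ satisfies $r-F(r)\in\mathbb Re_3$ and $r_3\ne0$, then $|r_2|<\nu|r_3|$.*

*Proof.* The values of $G$ are orthogonal to $e_2$, so $\langle G(q')-G(q+se_2),q'-q\rangle\ge0$ for all $q,q',s$. Maximality gives $G(q+se_2)=G(q)$. Thus

$$F(q+se_2)=F(q)+s(-\sigma_3,0,\sigma_1).$$

In particular, $\sigma_1^2+\sigma_3^2\le\nu^2$, so $|\sigma_1|<\nu$. The first two coordinates of $F(r-r_2e_2)$ are $r_1+\sigma_3r_2$ and $r_2$. Therefore

$$(r_1+\sigma_3r_2)^2+r_2^2\le\nu^2(r_1^2+r_3^2).$$

If $\sigma_3r_1r_2\ge0$, this yields $(1+\sigma_3^2)r_2^2\le\nu^2r_3^2$, which proves the claim. If $\sigma_3r_1r_2<0$, multiply $r_2=F(r)^{(2)}=\sigma_3r_1-\sigma_1r_3$ by $r_2$. This gives $r_2^2<|\sigma_1r_2r_3|$, and the claim follows again. $\square$

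## 3. THE CONVERGENCE ANALYSIS

### 3.1. The main theorem and the basic estimates

Fix $\gamma\in(0,2)$ and $\nu\in(0,1)$. We work under the following conditions.

**Condition (i)** $A$ is maximally monotone and $Z\ne\emptyset$.

**Condition (ii)** $f$ is monotone and $L$-Lipschitz continuous.

**Condition (iii)** $0<\inf_k\lambda_k\le\sup_k\lambda_k\le\nu/L$.

These stepsizes are among those admitted in [11, Lemma 3.1].

**Theorem 3.1.** *The following statements are equivalent.*

(a) *For all $A$, $f$ and $\{\lambda_k\}$ satisfying Conditions* (i)–(iii) *and all $x_0\in H$, Algorithm 1 stops at a point of $\Gamma$ or converges weakly to one.*

(b) *The space and the parameters satisfy* (1.3).

Put

$$r_k=x_k-y_k,\qquad a_k=r_k/\lambda_k-f(x_k)\in A(y_k),\qquad t_k=\gamma\eta_k.$$

Then $d_k=\lambda_k(a_k+f(y_k))\in\lambda_k(A+f)(y_k)$. We have $\|r_k-d_k\|\le\nu\|r_k\|$, and $\eta_kd_k$ is the projection of $r_k$ onto $\mathbb Rd_k$. Hence

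$$\tfrac12\le\eta_k\le\tfrac1{1-\nu},\qquad (1-\nu^2)\|r_k\|^2\le\|\eta_kd_k\|^2\le\|r_k\|^2.\tag{3.1}$$

Part (ii) of the next lemma is essentially contained in [11, Section 3.1]. We also need the more precise parts (i) and (iii).

**Lemma 3.1.** *Assume Conditions* (i)–(iii), *and let $u\in Z$.*

(i) *We have $\|x_{k+1}-y_k\|\le\|r_k\|$ and $x_{k+1}=x_k-t_kd_k-c_ka_k$, where $c_k\in\mathbb R$ and $|c_k|\|a_k\|\le\|r_k\|$.*

(ii) *The sequence $\{\|x_k-u\|\}$ is nonincreasing, $\sum\|r_k\|^2<\infty$, and every weak cluster point of $\{x_k\}$ belongs to $\Gamma$.*

(iii) *If $0<\|r_k\|\le\gamma\lambda_k\|a_k\|/4$, then, with $n_k=a_k/\|a_k\|$,*

$$x_{k+1}=x_k-t_kd_k-\langle n_k,r_k-t_kd_k\rangle n_k,\tag{3.2}$$

$$\|x_k-u\|^2-\|x_{k+1}-u\|^2\asymp\langle d_k,y_k-u\rangle+\|r_k\|^2.\tag{3.3}$$

*Here $\langle d_k,y_k-u\rangle\ge0$, and the constants depend only on $\gamma$ and $\nu$.*

*Proof.* The point projected in Step 2 is $y_k+t_k\lambda_ka_k+(r_k-t_kd_k)$, and $P_{T_k}(y_k+t_k\lambda_ka_k)=y_k$. Since $P_{T_k}$ is nonexpansive,

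$$\|x_{k+1}-y_k\|^2\le\|r_k-t_kd_k\|^2=\|r_k\|^2-\gamma(2-\gamma)\|\eta_kd_k\|^2.\tag{3.4}$$

The formula for the projection onto a half-space now gives (i), with

$$c_k=\max\Big\{-t_k\lambda_k,\ \frac{\langle a_k,r_k-t_kd_k\rangle}{\|a_k\|^2}\Big\}$$

if $a_k\neq0$, and $c_k=0$ otherwise. Since $x_k-x_{k+1}=t_k\lambda_kf(y_k)+(t_k\lambda_k+c_k)a_k$, expansion around $y_k$ gives

$$\begin{aligned}\|x_k-u\|^2-\|x_{k+1}-u\|^2={}&2t_k\lambda_k\langle f(y_k),y_k-u\rangle+2(t_k\lambda_k+c_k)\langle a_k,y_k-u\rangle\\&+\|r_k\|^2-\|x_{k+1}-y_k\|^2.\end{aligned}$$

Both inner products are nonnegative because $u\in Z$. By (3.1) and (3.4), the second line is nonnegative and comparable to $\|r_k\|^2$. This proves the first two assertions of (ii). The third follows from $d_k/\lambda_k\to0$ and Lemma 2.1.

Under the hypothesis of (iii), $|c_k|\le t_k\lambda_k/2$. Thus the maximum is attained at its second entry, which gives (3.2), and the last identity gives (3.3). $\square$

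### 3.2. Convergence in dimension at most three

*Proof of* (b)$\Rightarrow$(a) *in Theorem 3.1.* Translate so that $0\in Z$. Suppose that $\{x_k\}$ is infinite and does not converge, and let $\Omega\subset\Gamma$ be its set of cluster points. By Lemmas 2.2 and 3.1, $\Omega$ is an uncountable compact subset of a sphere centered at $0$. In particular, $\dim H\ge2$.

A cluster point in $Z$ would be the limit of the sequence, so $f$ has no zero on $\Omega$. Since $a_k+f(x_k)\to0$, we obtain $\liminf\|a_k\|>0$. Hence Lemma 3.1(iii) applies for large $k$, and

$$\sum_k\langle d_k,y_k\rangle<\infty.\tag{3.5}$$

**Step 1. Choice of a cluster point.** Let $D=\operatorname{conv}(\Omega\cup\{0\})\subset\Gamma$. Normal cones to $D$ at distinct points have disjoint interiors. Since $\Omega$ is uncountable, there is $\hat x\in\Omega$ for which $N=N_D(\hat x)$ has empty interior. Note that $\hat x\in N$. Choose an orthonormal basis with

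$$e_1=\hat x/\|\hat x\|,\qquad N\subset e_2^\perp.$$

Call an index $k$ *$\epsilon$-tangential* if

$$k\ge1/\epsilon,\qquad\|x_k-\hat x\|\le\epsilon,\qquad\langle d_k,y_k\rangle\le\epsilon\|r_k\|.$$

Let $\epsilon$ be so small that some point of $\Omega$ is at distance greater than $\epsilon$ from $\hat x$. Let $j\to\infty$ along indices with $x_j\to\hat x$, and let $i=i(j)$ be the least index such that $\|x_k-\hat x\|\le\epsilon$ for all $i\le k\le j$. Then $i\to\infty$ and $\|x_i-\hat x\|\to\epsilon$. Denote by $\mathcal T$ the set of $\epsilon$-tangential indices in $[i,j)$. By (3.5) and $\|x_{k+1}-x_k\|\le2\|r_k\|$,

$$\sum_{k\in[i,j)\setminus\mathcal T}\|r_k\|=o(1),\qquad\sum_{k\in\mathcal T}\|r_k\|\ge\frac\epsilon2-o(1).\tag{3.6}$$

In particular, $\epsilon$-tangential indices exist for every small $\epsilon$.

**Step 2. Limits of tangential steps.** Take any sequence of $\epsilon$-tangential indices $k$ with $\epsilon\to0$. Passing to a subsequence, assume that

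$$r_k/\|r_k\|\to\bar r,\qquad d_k/\|r_k\|\to\bar d,\qquad\lambda_k\to\lambda>0.$$

Then $\langle\bar r,\bar d\rangle\ge1-\nu$ and $\langle\bar d,\hat x\rangle=0$. Moreover, $\bar d\in N$, since $\langle d_k,y_k-u\rangle\ge0$ for $u\in D$. Thus $\bar d$ is nonzero and orthogonal to $e_1$ and $e_2$. This is a contradiction if $\dim H=2$.

From now on $\dim H=3$. Write $\bar r=(\bar r_1,\bar r_2,\bar r_3)$ and $\bar d=\bar d_3e_3$, so that $\bar r_3\bar d_3>0$. Take $S$ from Lemma 2.3, and write $\lambda Sq=\sigma\times q$. The vectors $n_k$ converge to a unit vector parallel to $\sigma\times e_1=(0,\sigma_3,-\sigma_2)$. Denote it by $(0,\bar n_2,\bar n_3)$. We claim that

$$\bar n_2\ne0\quad\Longrightarrow\quad|\bar r_2|<\nu|\bar r_3|.\tag{3.7}$$

The monotone operators $G=f-S$ and $A+S$ both have every point of $D$ as a zero, and their sum is $A+f$. Therefore

$$0\le\varphi_k(u):=\frac{\langle G(y_k),y_k-u\rangle}{\|r_k\|}\le\frac{\langle d_k,y_k-u\rangle}{\lambda_k\|r_k\|}\qquad(u\in D).$$

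The affine functions $\varphi_k$ are thus uniformly bounded on $D$, and $\varphi_k(\hat x)\to0$. Along a subsequence, $\varphi_k(u)\to\langle g,\hat x-u\rangle$ on $D$ for some vector $g$. By the Arzelà–Ascoli theorem, we may also assume that

$$G_k(q):=\frac{G(y_k+\|r_k\|q)-G(y_k)}{\|r_k\|}\to\bar G(q)$$

locally uniformly. For $u\in D$, monotonicity of $G$ at $y_k+\|r_k\|q$ and $u$ gives

$$0\le\varphi_k(u)+\langle G_k(q),y_k-u\rangle+\langle G(y_k+\|r_k\|q),q\rangle.$$

Since $G(\hat x)=0$, the right side tends to $\langle g+\bar G(q),\hat x-u\rangle$. Hence $g+\bar G(q)\in N\subset e_2^\perp$ for every $q$. As $\bar G(0)=0$, the monotone map $\bar G$ takes values in $e_2^\perp$.

The map $F=\lambda(S+\bar G)$ is a limit of rescaled increments of $\lambda_kf$. It is therefore $\nu$-Lipschitz continuous and satisfies $F(\bar r)=\bar r-\bar d$. Lemma 2.4 now proves (3.7).

Since $\eta_kd_k/\|r_k\|\to\bar r_3e_3$, formula (3.2) gives

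$$\frac{(x_{k+1}-y_k)^{(3)}}{\|r_k\|}\to(1-\gamma)\bar n_2^2\bar r_3-\bar n_2\bar n_3\bar r_2.$$

This limit is zero if $\bar n_2=0$. Otherwise, by (3.7) and (1.3), its absolute value is at most

$$|\bar r_3|\Big[\Big(|1-\gamma|+\frac{\bar r_2^2}{4\bar r_3^2}\Big)\bar n_2^2+\bar n_3^2\Big]<|\bar r_3|.$$

Put $\varsigma_k=\operatorname{sgn}d_k^{(3)}$. The sequence of tangential indices was arbitrary. Hence there is $\delta>0$ such that, for every sufficiently small $\epsilon$, all $\epsilon$-tangential indices satisfy

$$|(x_{k+1}-y_k)^{(3)}|\le\varsigma_kr_k^{(3)}-3\delta\|r_k\|,\qquad\Big\|\frac{d_k}{\|d_k\|}-\varsigma_ke_3\Big\|\le\delta.\tag{3.8}$$

**Step 3. The contradiction.** By Step 2, $N$ contains at least one of $\pm e_3$.

Suppose that it contains only one, say $e_3$. Then $u^{(3)}\le0$ on $D$, and for small $\epsilon$ all tangential indices have $\varsigma_k=1$. By (3.8), $x_{k+1}^{(3)}\le x_k^{(3)}-3\delta\|r_k\|$ for $k\in\mathcal T$. Summing and using (3.6), we get

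$$x_j^{(3)}\le x_i^{(3)}-3\delta\epsilon/2+o(1).$$

This is impossible, because $x_j^{(3)}\to0$ and $\limsup x_i^{(3)}\le0$.

Suppose instead that $N$ contains both $e_3$ and $-e_3$. Then $D\subset e_3^\perp$, so

$$\theta:=\sup_{k\ge i}\max\{|x_k^{(3)}|,|y_k^{(3)}|\}=o(1).$$

Let $k,l\in\mathcal T$ with $\varsigma_k=1$ and $\varsigma_l=-1$. By (3.8), the vector $d_k/\lambda_k-d_l/\lambda_l$ is a positive multiple of a vector within $\delta$ of $e_3$. The monotonicity of $A+f$ therefore gives

$$y_k^{(3)}\ge y_l^{(3)}-\delta\|y_k-y_l\|.$$

Consequently, the function

$$\psi(x)=\max\Big(\{-\theta\}\cup\{y_l^{(3)}-\delta\|x-y_l\|:\ l\in\mathcal T,\ \varsigma_l=-1\}\Big)$$

satisfies $\varsigma_k(y_k^{(3)}-\psi(y_k))\ge0$ for all $k\in\mathcal T$. It is $\delta$-Lipschitz continuous, and $|\psi|\le\theta$. Set $\Phi(x)=|x^{(3)}-\psi(x)|$. For $k\in\mathcal T$,

$$\Phi(x_k)\ge\Phi(y_k)+\varsigma_kr_k^{(3)}-\delta\|r_k\|,$$

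$$\Phi(x_{k+1})\le\Phi(y_k)+|(x_{k+1}-y_k)^{(3)}|+\delta\|r_k\|.$$

By (3.8), $\Phi(x_{k+1})\le\Phi(x_k)-\delta\|r_k\|$. Since $\Phi$ is $(1+\delta)$-Lipschitz continuous, (3.6) yields

$$0\le\Phi(x_j)\le2\theta-\delta\epsilon/2+o(1),$$

which is again impossible. Thus $\{x_k\}$ converges, and its limit belongs to $\Gamma$. $\square$

## 4. THE COUNTEREXAMPLES

### 4.1. A circle of cluster points for all stepsizes

**Example 4.1.** Regard $H=\mathbb C\times\mathbb C^m$, $m\in\{1,2\}$, as a real Hilbert space. Define

$$\phi_*(s)=0\quad(0\le s\le1),\qquad\phi_*(s)=\frac{\sqrt{s^2-1}+\mathrm i(s^2-1)}{s^2}\quad(s>1).$$

The continuous map $z\mapsto\phi_*(\|z\|)z$ equals $\mathrm iI+(\mathrm iI+N_{\mathbb B})^{-1}$, where $\mathbb B$ is the closed unit ball of $\mathbb C^m$. It is therefore monotone. Also, $|\phi_*|\le1$ and $0\le\operatorname{Re}\phi_*(s)\le1/s$.

Let $s_0=1/16$ and $s_j=s_{j-1}^{j+2}$. Define real functions $\mu,\omega$ by

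$$\phi(s)=\mu(s)+\mathrm i\omega(s)=\sum_{j\ge0}s_j\phi_*(s/s_j).$$

Then $\phi$ is continuous, $\phi(0)=0$, $|\phi|\le1/8$, and $\omega(s)>0$ for $s>0$. On $[s_{j-1}/2,s_{j-1}]$ only the terms with index at least $j$ contribute. There $|\phi|\le2s_j$, $\mu\le4s_j^2/s_{j-1}$ and $\omega\ge s_j/2$, so

$$\omega\ge\tfrac1{16}s_{j-1}^{-j-1}(\mu+|\phi|^2)\qquad\text{on }[s_{j-1}/2,s_{j-1}].\tag{4.1}$$

Let $\Sigma=\operatorname{diag}(\sigma_1,\dots,\sigma_m)$, where $\sigma_1=1$ and $\sigma_2=0$, and put

$$f(\xi,z)=(\mathrm i\xi,\mathrm i\Sigma z),\qquad A(\xi,z)=(0,\phi(\|z\|)z)-f(\xi,z).$$

Conditions (i) and (ii) hold with $L=1$, $Z=\{0\}$ and $\Gamma=\mathbb C\times\{0\}$.

**Theorem 4.1.** *In Example 4.1, take $m=1$ if $\gamma\ne1$ and $m=2$ if $\gamma=1$. Let $x_0=(\xi_0,z_0)$ have nonzero complex coordinates and satisfy $\|z_0\|<|\xi_0|$. For every $\{\lambda_k\}$ satisfying Condition* (iii), *Algorithm 1 never stops, and its set of cluster points is a circle of positive radius in $\Gamma$.*

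*Proof.* Write $x_k=(\xi_k,z_k)$. From $d_k=(I-\lambda_kf)r_k=\lambda_k(A+f)(y_k)$ we see that $y_k=(\xi_k,\zeta_k)$ for some $\zeta_k$. With $\phi_k=\mu_k+\mathrm i\omega_k=\phi(\|\zeta_k\|)$, we have

$$d_k=(0,\lambda_k\phi_k\zeta_k),\qquad z_k^{(l)}-\zeta_k^{(l)}=\frac{\lambda_k\phi_k\zeta_k^{(l)}}{1-\mathrm i\lambda_k\sigma_l},\qquad a_k=(-\mathrm i\xi_k,(\phi_k-\mathrm i\Sigma)\zeta_k).\tag{4.2}$$

Lemma 3.1(i) gives

$$\xi_{k+1}=(1+\mathrm ic_k)\xi_k,\qquad z_{k+1}^{(l)}=z_k^{(l)}-\big(t_k\lambda_k\phi_k+c_k(\phi_k-\mathrm i\sigma_l)\big)\zeta_k^{(l)}.\tag{4.3}$$

First, we show that the algorithm does not stop. Since $|\xi_k|$ is nondecreasing and $\|x_k\|$ is nonincreasing, $\|\zeta_k\|\le2\|z_k\|\le2|\xi_k|$. Thus $|c_k|\le\|r_k\|/|\xi_k|\le2|\phi_k|$. As $f$ is skew, $\eta_k=\|r_k\|^2/\|d_k\|^2\le1$. It follows that

$$|z_{k+1}^{(l)}-\zeta_k^{(l)}|\le7|\phi_k||\zeta_k^{(l)}|\le\tfrac78|\zeta_k^{(l)}|.$$

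By induction, no coordinate of $z_k$ or $\zeta_k$ vanishes, so $x_k\notin\Gamma$. Lemma 3.1(ii) gives $z_k\to0$, and hence $\phi_k\to0$. Since $\|a_k\|\ge|\xi_0|$, we have $\sum c_k^2<\infty$, and Lemma 3.1(iii) applies for large $k$. Below, $k$ is large and constants may depend on the run.

Second, we estimate the decay of $z_k$. Put $\varepsilon_k=\mu_k+|\phi_k|^2$. By (3.3),

$$\|z_k\|^2-\|z_{k+1}\|^2\ge\|x_k\|^2-\|x_{k+1}\|^2\asymp\varepsilon_k\|z_k\|^2.\tag{4.4}$$

By (4.2) and (4.3),

$$z_{k+1}^{(l)}/z_k^{(l)}=1-t_k\lambda_k\phi_k+\mathrm ic_k\sigma_l+O(|\phi_k|^2),$$

and the modulus of this number is $1+O(\varepsilon_k)$. Together with (4.4), this shows that

$$\Delta_k:=\log\frac{\|z_k\|}{\|z_{k+1}\|}\asymp\varepsilon_k,\qquad\log\frac{|z_k^{(l)}|}{|z_{k+1}^{(l)}|}=O(\Delta_k).$$

Summation gives $|\zeta_k^{(l)}|\ge c\|z_k\|^{C}$ for some $c,C>0$.

Third, we estimate the rotation of $\xi_k$. By (3.2) and (4.2),

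$$\|a_k\|^2c_k=\langle a_k,r_k-t_kd_k\rangle=\lambda_k\omega_k|\zeta_k^{(1)}|^2\Big(t_k-\frac1{1+\lambda_k^2}\Big)+O(\varepsilon_k\|z_k\|^2).$$

The error term is summable by (4.4). Moreover, $\eta_k=\|r_k\|^2/\|d_k\|^2$ gives

$$(1+\lambda_k^2)t_k-1=\begin{cases}\gamma-1,&m=1,\\ \lambda_k^2|\zeta_k^{(2)}|^2/\|\zeta_k\|^2,&m=2,\ \gamma=1.\end{cases}$$

Hence $c_k$ differs by a summable sequence from numbers $c_k'$ of one sign with $|c_k'|\ge c\,\omega_k\|z_k\|^{M}$, for some $c,M>0$.

For large $j$, consider the indices $k$ with $0.6s_{j-1}\le\|z_k\|\le0.9s_{j-1}$. For these indices, (4.1) applies at $\|\zeta_k\|$. Since $\Delta_k\to0$ and $z_k\to0$, the corresponding $\Delta_k$ sum to at least $\log(3/2)-o(1)$. The corresponding $|c_k'|$ therefore sum to at least a positive constant times $s_{j-1}^{M-j-1}$, which tends to infinity. Thus $\sum c_k=\pm\infty$.

By (4.3) and $\sum c_k^2<\infty$, the argument of $\xi_k$ tends to $\pm\infty$ with increments tending to zero, while $|\xi_k|$ has a finite positive limit. The conclusion follows. $\square$

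**Remark 4.1.** For $m=1$, the map $f$ is an isometry, so the self-adaptive rule in [11, (3.6)] returns a constant stepsize covered by Theorem 4.1. Also, $\eta_k=1/(1+\lambda_k^2)$. For a constant stepsize $\lambda\in(0,1)$, the choice $\gamma=1+\lambda^2$ therefore shows that the unmodified iteration $x_{k+1}=P_{T_k}(x_k-\lambda f(y_k))$ of [11, Remark 3.1] fails on the same problem in $\mathbb R^4$.

### 4.2. Sharpness in dimensions three and four

The remaining examples share one construction. Let $E$ be $\mathbb R^2$ or $\mathbb R^3$, and let $E_0=\operatorname{span}\{e_1,e_2\}$. Define $Re_1=e_2$, $Re_2=-e_1$, and $R=0$ on $E_0^\perp$. Take a unit vector $n\in E$, a number $\rho>0$, and a maximally monotone operator $B$ on $E$ with values in $E_0$ and $0\in B(0)$. On $H=E\times\mathbb R$, set

$$f(p,\chi)=(Rp+\rho\chi n,\,-\rho\langle n,p\rangle),\qquad A(p,\chi)=\big(B(p)\times\{0\}\big)-f(p,\chi).\tag{4.5}$$

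The map $f$ is skew, and Conditions (i) and (ii) hold with $0\in Z$ and $L=1+\rho$. We choose the stepsizes in a fixed compact interval $\Lambda\subset(0,\nu)$, so Condition (iii) holds for small $\rho$.

Write $x_k=(p_k,\chi_k)$ and $\eta_kd_k=(g_k,0)$, and let $q_k$ be the $E$-component of $y_k$. Then

$$g_k\in\eta_k\lambda_kB(q_k),\qquad\langle g_k,p_k-q_k\rangle=\|g_k\|^2,\qquad\|r_k\|\asymp\|g_k\|.\tag{4.6}$$

In this subsection, implied constants do not depend on $\rho$, $k$ or $x_0$.

**Lemma 4.1.** *For $g\in E_0$, put $D_\lambda g=\gamma g+\langle n,(1-\gamma)g+\lambda Rg\rangle n$. If $\rho$ is small, $x_k\notin\Gamma$, $\|p_k\|\le4$ and $\chi_k\ge\rho^{-2}$, then*

$$p_{k+1}=p_k-D_{\lambda_k}g_k+O(\rho\|g_k\|),\tag{4.7}$$

$$\|x_k\|^2-\|x_{k+1}\|^2=O(\langle g_k,p_k\rangle),\qquad\|x_{k+1}-x_k\|=O(1).\tag{4.8}$$

*Moreover, $x_{k+1}$ depends continuously on $\lambda_k\in\Lambda$.*

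*Proof.* Since $\langle g_k,q_k\rangle\ge0$, (4.6) gives $\|g_k\|\le\|p_k\|\le4$. Thus $r_k=O(1)$ and $a_k=-\rho\chi_k(n,0)+O(1)$, where $\rho\chi_k\ge1/\rho$. Lemma 3.1(iii) applies, with $n_k=-(n,0)+O(\rho)$. Now (4.8) follows from (3.3) and $\langle g_k,q_k\rangle+\|g_k\|^2=\langle g_k,p_k\rangle$.

We have $r_k=(I-\lambda_kf)^{-1}d_k$, and $f$ differs from $(p,\chi)\mapsto(Rp,0)$ by an operator of norm $\rho$. On $E_0$, $(I-\lambda R)^{-1}=(I+\lambda R)/(1+\lambda^2)$. Therefore

$$\eta_k=(1+\lambda_k^2)^{-1}+O(\rho),\qquad r_k=(g_k+\lambda_kRg_k,0)+O(\rho\|g_k\|).$$

Substitution in (3.2) gives (4.7). Continuity follows from (3.2) and the continuity of the resolvent in its parameter. $\square$

Call $\langle g_k,p_k\rangle\ge0$ the *cost* of step $k$. Each stepsize rule below has the following property: as long as $\chi_k\ge\rho^{-2}$, it keeps $\|p_{k+1}\|\le4$ and keeps the total cost below a bound independent of $\chi_0$. By (4.8), we then have $\chi_{k+1}>0$ and $\chi_{k+1}^2\ge\chi_0^2-M$, with $M$ independent of $k$ and $\chi_0$. We choose $\chi_0$ last and sufficiently large. By induction, Lemma 4.1 then applies at every step.

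Suppose in particular that $B=\rho B_0$ for a fixed Lipschitz continuous map $B_0$. Put $\tau_k=\rho\eta_k\lambda_k\asymp\rho$. Then $g_k=\tau_kB_0(q_k)$ and $p_k-q_k=O(\|g_k\|)$, so (4.7) becomes

$$p_{k+1}=p_k-\tau_k\big(D_{\lambda_k}B_0(p_k)+O(\rho\|B_0(p_k)\|)\big).\tag{4.9}$$

This is a perturbed Euler scheme for

$$\dot p=-D_{\lambda(t)}B_0(p).\tag{4.10}$$

Given $T>0$ and a Lipschitz function $\lambda:[0,T]\to\Lambda$, start at an index $i$ and use $\lambda_k=\lambda(\tau_i+\dots+\tau_{k-1})$ until this sum first reaches $T$. Let $\ell$ be the distance from $p_i$ to a zero $p^*$ of $B_0$. The discrete Gronwall inequality gives $p_k-p^*=O(\ell)$ and $\sum\|g_k\|=O(\ell)$ over these steps. Each local error is then $O(\rho\tau_k\ell)$. A second application shows that *the iterates follow the solution of* (4.10) *starting at $p_i$ with error $O(\rho\ell)$*.

**Theorem 4.2.** *In each of the following cases, there are $A$, $f$ and $\{\lambda_k\}$ satisfying Conditions* (i)–(iii), *and a point $x_0$, for which Algorithm 1 generates an infinite nonconvergent sequence:*

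(a) $H=\mathbb R^3$ *and* $\gamma>2-\nu^2/4$;

(b) $H=\mathbb R^3$ *and* $\gamma<\nu^2/4$;

(c) $H=\mathbb R^4$ *and* $\gamma=1$.

*Proof.* **(a)** Write $p=(v,z)\in\mathbb R^2$. Take $\lambda_*=2\sqrt{2-\gamma}<\nu$, let $\Lambda$ be a neighborhood of $\lambda_*$, let $n$ be parallel to $(1,-\lambda_*/2)$, and put $B=N_{\mathbb Re_1}$. By (4.6), $g_k=z_ke_2$.

The function

$$\kappa(\lambda)=\langle D_\lambda e_2,e_2\rangle=\gamma(n^{(1)})^2+(n^{(2)})^2-\lambda n^{(1)}n^{(2)}$$

is affine and nonconstant, and $\kappa(\lambda_*)=2$. The functional $h(p)=v+2z/\lambda_*$ vanishes at $n$. Thus (4.7) gives

$$z_{k+1}=(1-\kappa(\lambda_k)+O(\rho))z_k,\qquad h(p_{k+1})=h(p_k)-(2\gamma/\lambda_*+O(\rho))z_k.$$

By the intermediate value theorem, there is $\delta\in(0,1/2)$ such that, for all small $\rho$, a suitable $\lambda_k$ realizes any prescribed ratio $z_{k+1}/z_k\in[-1-4\delta,-1+4\delta]$. For large $K$, starting from $p_0=(0,z_0)$, we can therefore realize

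$$z_k=\frac{(-1)^k+\delta\varsigma_k}{k+K}$$

with freely chosen signs $\varsigma_k\in\{-1,1\}$. Then

$$h(p_{k+1})-h(p_k)=-\frac{2\gamma}{\lambda_*}\cdot\frac{(-1)^k+\delta\varsigma_k+O(\rho)}{k+K}.$$

Choose $\rho$ so that the last $O(\rho)$ term is at most $\delta/2$ in absolute value. The alternating terms sum to $O(1/K)$ over every interval of indices. Use the sign $1$ until $h\le-1$, then the sign $-1$ until $h\ge1$, and repeat. Each phase ends because the harmonic series diverges.

Throughout, $|h|\le1+O(1/K)$, so $\|p_k\|\le4$. The total cost is $\sum z_k^2\le4\sum(k+K)^{-2}$. Since $z_k\ne0$ and $h(p_k)$ oscillates, (a) follows.

**(b)** Again write $p=(v,z)$. Take $\lambda_*=2\sqrt\gamma<\nu$, $n=(1,\sqrt\gamma)/\sqrt{1+\gamma}$, and $B=\rho B_0$ with

$$B_0(v,z)=\big(\gamma\operatorname{sgn}(v)(|v|-1)_+,\ z\big).$$

Direct calculation gives

$$D_{\lambda_*}e_1=(1+\gamma,\sqrt\gamma),\qquad D_\lambda e_2=(-\sqrt\gamma,0)-(\lambda-\lambda_*)n^{(1)}n.$$

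Let $\Lambda$ be a neighborhood of $\lambda_*$ on which the first coordinate of $D_\lambda e_2$ is negative. Start at $p_0=(0,z_0)$ with $z_0>0$ small, and alternate between the following two phases.

*Crossing.* Suppose that $z_k=z>0$ and $|v_k|+z\le1$. By (4.9) and the intermediate value theorem, we can choose $\lambda_k$ so that $z_{k+1}=z$. Then $v$ increases by an amount comparable to $\tau_kz$. Continue until $v+z>1$ for the first time. At that moment $p=(1-z+O(\rho z),z)$.

During this phase, $\|p_k-q_k\|=O(\rho z)\le z$. Hence $|q_k^{(1)}|\le1$ and $g_k\in\mathbb Re_2$. The cost of the phase is therefore $O(\sum\tau_kz^2)=O(z)$.

*Turning.* Now use $\lambda_k=\lambda_*$. Near $p^*=(1,0)$, with $w=v-1$, equation (4.10) reads

$$\dot w=\sqrt\gamma\,z-\gamma(1+\gamma)w_+,\qquad\dot z=-\gamma^{3/2}w_+.$$

The solution of this system starting at $(-1,1)$ moves straight to $(0,1)$. While $w>0$, it obeys

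$$\ddot w+\gamma(1+\gamma)\dot w+\gamma^2w=0.$$

This oscillator is underdamped because $\gamma<1$. The solution therefore returns to $w=0$ with $z=-\theta$ for some $\theta\in(0,1)$, and reaches $(-1,-\theta)$ at some time $T$. It meets no equilibrium on the way.

The system is positively homogeneous. Hence the iterates remain outside $\Gamma$ during time $T$ and arrive at

$$p=(1-z,-\theta z)+O(\rho z),$$

where $z$ is the value from the preceding crossing. The cost is $O(\sum\|g_k\|)=O(z)$. For small $\rho$, the new point $(v',z')$ satisfies $|v'|+|z'|\le1$ and $-\frac{1+\theta}2z\le z'<0$.

Since $B_0$ is odd, we can repeat both phases in the opposite direction, and so on. The successive values of $|z|$ decrease geometrically, so the total cost is $O(z_0)$ and $\|p_k\|\le1+O(z_0)\le4$. Both $1$ and $-1$ are cluster points of $\{v_k\}$. This proves (b).

**(c)** Write $p=(v,z,w)\in\mathbb R^3$. Take $\lambda_*=\nu/2$, $\Lambda=[\nu/4,3\nu/4]$, $n=(e_2+e_3)/\sqrt2$, and $B=\rho B_0$ with the monotone map

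$$B_0(v,z,w)=(-z,\ v+\lambda_*z/2,\ 0).$$

Put $\lambda(t)=\lambda_*+2u(t)$, $h=w-\lambda_*v/2$ and $\ell=\sqrt{v^2+z^2}$. Equation (4.10) gives

$$\dot v=z,\qquad\dot z=-v+uz,\qquad\dot h=uz,\qquad\tfrac{d}{dt}\ell^2=2uz^2.$$

For $u=0$, we have $z(t)=\ell(0)\cos(t-t_*)$ for some $t_*$. Given signs $\varsigma,\varsigma'$, use instead

$$u(t)=\delta\big(\varsigma\cos(t-t_*)+\varsigma'\big),\qquad0\le t\le2\pi.$$

Then $z(t)=\ell(0)(\cos(t-t_*)+O(\delta))$. Integration gives

$$\ell(2\pi)=\ell(0)\big(1+\pi\delta\varsigma'+O(\delta^2)\big),\qquad h(2\pi)-h(0)=\ell(0)\big(\pi\delta\varsigma+O(\delta^2)\big).$$

Fix a small $\delta\le1/8$, and then a small $\rho$. The corresponding block of iterations stays outside $\Gamma$. It multiplies $\ell$ by $1+\varsigma'\theta'$ and changes $h$ by $\varsigma\theta\ell$, where $\theta,\theta'\in[\delta,4\delta]$. Since $g_k\in E_0$, its cost is $O(\ell^2)$.

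Start at $p_0=(1/K,0,0)$ with $K\ge1/\delta$ large, and let $\ell_j$ be the value of $\ell$ at the beginning of block $j\ge0$. Choose $\varsigma'=1$ if $(j+K)\ell_j\le1$, and $\varsigma'=-1$ otherwise. By induction,

$$\tfrac12\le(j+K)\ell_j\le2.$$

The total cost is thus $O(1/K)$, whereas $\sum\ell_j=\infty$. Use $\varsigma=1$ until $h\ge1$, then $\varsigma=-1$ until $h\le-1$, and repeat. Every phase ends, $\|p_k\|\le1+O(1/K)\le4$, and $\{p_k\}$ does not converge. $\square$

*Proof of* (a)$\Rightarrow$(b) *in Theorem 3.1.* A counterexample extends to any larger Hilbert space by adding an orthogonal summand on which both operators are zero. If $\dim H\ge4$, apply Theorem 4.1 for $\gamma\ne1$ and Theorem 4.2(c) for $\gamma=1$. If $\dim H=3$ and $|\gamma-1|>1-\nu^2/4$, apply Theorem 4.2(a) or (b). $\square$

**Remark 4.2.** Theorem 4.2 uses variable stepsizes. We do not decide whether constant stepsizes can fail in dimension three, or in dimensions four and five when $\gamma=1$.

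### 4.3. The Mann-type algorithm

On $\mathbb R$, every monotone Lipschitz continuous map is cocoercive. The next result therefore occurs in the smallest possible dimension. It holds whether (1.2) is stopped when $x_k=y_k$ or continued with $\tilde x_k=x_k$.

**Theorem 4.3.** *On $\mathbb R^2$, let $C=\{x:x^{(2)}\ge1\}$, $f(x)=R(x-2e_2)$ and $A=N_C-f$. Conditions* (i) *and* (ii) *hold with $L=1$, and the minimum-norm solution is $e_2$. If Condition* (iii) *holds, $\alpha_k,\beta_k\in(0,1)$ and $\sum\alpha_k=\infty$, then no infinite sequence generated by* (1.2) *converges to $e_2$.*

*Proof.* We have $Z=\{2e_2\}$ and $\Gamma=C$. Suppose that $x_k\to e_2$. Then $r_k\to0$ and $a_k\to-f(e_2)=-e_1$.

If $r_k\ne0$, then $d_k\in N_C(y_k)$, so $\eta_kd_k=-\ell_ke_2$ with $\ell_k>0$. From $d_k=(I-\lambda_kR)r_k$ we obtain $r_k=\ell_k(\lambda_ke_1-e_2)$. Formula (3.2), applied to $\tilde x_k$, gives

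$$x_k-\tilde x_k=\ell_k(\lambda_ke_1-\gamma e_2+o(1)).$$

This also holds, with $\ell_k=0$, when $r_k=0$.

Let $h(x)=x^{(1)}+\theta x^{(2)}$, where $\theta=\inf_k\lambda_k/(2\gamma)$. For large $k$, we have $h(x_k-\tilde x_k)\ge0$ and $h(x_k)\ge\theta/2$. Hence

$$h(x_{k+1})=(1-\alpha_k)h(x_k)-\beta_kh(x_k-\tilde x_k)\le h(x_k)-\alpha_k\theta/2.$$

Since $\sum\alpha_k=\infty$, this contradicts the convergence of $\{x_k\}$. $\square$
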